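# Quasi-monotone Operators on Convex Cylinders: Which Directions Exclude Cycles?

Claude

*Autonomous unpublished manuscript*

We study operators on a cylinder $Z\times\mathbb R$, with $Z\subset\mathbb R^m$ convex, whose values have the form $(p,1)$ with $p$ in a prescribed set $P$. Quasi-monotonicity implies cyclical quasi-monotonicity for all such operators and all $Z$ if and only if $P$ lies on a plane convex curve. The same condition decides whether the weak axiom of revealed preference implies the strong one. For finite $P$ and fixed $Z$, we characterize the possible lengths of a shortest cycle. The Saks–Yu theorem on monotone operators with finitely many values fails for quasi-monotone operators. We extend it to pseudomonotone operators with closed graph, and show that this extension fails for a countable compact $P$.

*Keywords:* quasi-monotone operator, cyclically quasi-monotone operator, revealed preference axioms, indivisible goods, regular triangulation

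*2020 Mathematics Subject Classification:* 26B25, 47H05, 52B11, 91B42

## 1. Introduction

An operator $f:X\to\mathbb R^n$ on a convex set $X\subset\mathbb R^n$ is *cyclically quasi-monotone* if there is no closed sequence $x_1,\dots,x_k,x_{k+1}=x_1$ in $X$ with

$$\langle x_{i+1}-x_i,f(x_i)\rangle>0,\qquad i=1,\dots,k. \tag{1.1}$$

It is *quasi-monotone* if there is no such sequence with $k=2$. Levin [11] proved that the two properties coincide for the gradient of a smooth function on an open convex set, and that both express the quasi-convexity of the function. De Pascale and Pegon [6] have recently shown that every cyclically quasi-monotone operator is normal to the sublevel sets of a quasi-convex function. We ask when the passage from two points to all cycles follows from the *values* of $f$ alone, with no regularity and no potential assumed.

Only the direction of $f(x)$ matters in (1.1). We consider operators on a cylinder

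$$X=Z\times\mathbb R,\qquad Z\subset\mathbb R^m\ \text{nonempty and convex},$$

whose last coordinate is positive, and we normalize that coordinate to 1. An *operator with values in* $P\subset\mathbb R^m$ is a map $F$ that assigns a nonempty set $F(x)\subset P$ to every $x\in X$. It stands for the multivalued operator $x\mapsto F(x)\times\{1\}$. Put

$$\ell_p(x):=p\cdot z+t,\qquad x=(z,t).$$

Pairs $(x_i,p_i)$ with $p_i\in F(x_i)$, indexed modulo $k\ge2$, form a *strict cycle* of length $k$ if

$$\ell_{p_i}(x_{i+1})>\ell_{p_i}(x_i)\quad\text{for all } i.$$

They form a *weak cycle* if these inequalities hold with $\ge$ and the $p_i$ are not all equal. Every strict cycle is a weak cycle. Thus $F$ is quasi-monotone if it has no strict cycle of length 2, and cyclically quasi-monotone if it has no strict cycle at all.

In economic terms, a consumer with income $t$ faces prices $-z$, buys a bundle $p$, and keeps the amount $\ell_p(x)$ of money, which may be negative. The inequality $\ell_p(y)\ge\ell_p(x)$ says that the choice made at $x$ is affordable at $y$. Samuelson's *weak axiom* forbids weak cycles of length 2, and so forces $F$ to be single-valued. Houthakker's *strong axiom* forbids all weak cycles.

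Rose [13] proved that the weak axiom implies the strong one for two goods, which corresponds to $m=1$. The implication fails for more goods [8, 12]. Cherchye, Demuynck and De Rock [3] characterized the finite sets of prices for which it holds whatever the quantities. Here the quantities are restricted, and the choice is known on a whole convex family of budgets.

The setting also contains monotone operators. Let $F(z,t)=\{g(z)\}$. The $k$ differences $\ell_{p_i}(x_{i+1})-\ell_{p_i}(x_i)$ then have the sum $\sum g(z_i)\cdot(z_{i+1}-z_i)$, and they can be made equal by a choice of the $t_i$. Hence

$$F\text{ is (cyclically) quasi-monotone}\iff g\text{ is (cyclically) monotone}. \tag{1.2}$$

Saks and Yu [14] proved that a monotone operator with finitely many values on a convex set is cyclically monotone. See [1, 2, 10] for further developments, all of which concern the case without dependence on $t$.

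We determine exactly how far Rose's theorem extends to prescribed sets $P$, and what remains of the Saks–Yu theorem when the operator depends on $t$. The shortening of cycles goes back to [13], and polyhedral cells are used in [14]. Topological methods were applied to the monotone problem in [10]. The continuation of level surfaces in our last theorem is modelled on classical integrability theory, as in [4].

## 2. Characterization theorems

We say that $P\subset\mathbb R^m$ is in *plane convex position* if either it is contained in a line, or it spans an affine plane and has no point in the relative interior of its convex hull. Examples are $\{0,1\}^2$, $\{0,1\}\times\mathbb N$, a circle, and the boundary of a quadrant.

**Theorem 2.1.** *For an arbitrary nonempty set $P\subset\mathbb R^m$, the following assertions are equivalent:*

(a) *$P$ is in plane convex position;*

(b) *for every convex $Z$, each quasi-monotone operator on $Z\times\mathbb R$ with values in $P$ is cyclically quasi-monotone;*

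(c) *for every convex $Z$, each operator on $Z\times\mathbb R$ with values in $P$ that satisfies the weak axiom satisfies the strong axiom;*

(d) *for every open convex $Z$, each operator on $Z\times\mathbb R$ with values in a finite subset of $P$ that satisfies the weak axiom is cyclically quasi-monotone.*

In particular, the Saks–Yu theorem has no literal quasi-monotone analogue. It fails on $\mathbb R^2\times\mathbb R$ when $P$ consists of the vertices of a triangle and one interior point.

The method also applies to the demand functions considered in [11], where no good plays the role of money. For a function $d$ of the price vector $\pi$, a weak cycle is a closed sequence with $\pi_{i+1}\cdot d(\pi_i)\le1$ for all $i$ and with the $d(\pi_i)$ not all equal.

**Theorem 2.2.** *Let $d:\operatorname{int}\mathbb R^3_+\to\mathbb R^3_+$ satisfy $\pi\cdot d(\pi)=1$. Suppose that no value of $d$ is an interior point of the convex cone generated by all its values. If $d$ satisfies the weak axiom, then it satisfies the strong axiom.*

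The hypothesis on the values holds, for instance, if the consumer never buys all three goods at once.

To treat one fixed $Z$, we need a definition. Let $P$ be finite and $c\in\mathbb R^P$. The *cells* of $c$ are the convex sets

$$Z_p(c):=\{z\in Z:\ p\cdot z-c_p\ge q\cdot z-c_q\ \text{ for all }q\in P\},\qquad p\in P.$$

Let $k\ge3$. A set $I$ of indices modulo $k$ is *short* if $I\subset\{i,i+1\}$ for some $i$, and *long* otherwise. Distinct points $p_1,\dots,p_k\in P$ form a *ring* of length $k$ for $c$ if, for every nonempty $I$,

$$\bigcap_{i\in I}Z_{p_i}(c)\ne\emptyset\iff I\text{ is short}.$$

The ring is *stable* if the same points form a ring for all $c'$ near $c$.

**Theorem 2.3.** *Let $Z\subset\mathbb R^m$ be convex, $P\subset\mathbb R^m$ finite, and $k\ge3$. Consider operators on $Z\times\mathbb R$ with values in $P$.*

(i) *There is an operator whose shortest strict cycle has length $k$ if and only if some $c$ has a stable ring of length $k$. The operator can then be chosen to satisfy the weak axiom.*

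(ii) *There is an operator whose shortest weak cycle has length $k$ if and only if some $c$ has a ring of length $k$.*

So quasi-monotonicity implies cyclical quasi-monotonicity exactly when there are no stable rings. The weak axiom implies the strong one exactly when there are no rings.

Suppose now that $Z=\mathbb R^m$. For $c$ outside finitely many hyperplanes, the sets of points whose cells meet are the simplices of a triangulation of $\operatorname{conv}P$, which may omit some points of $P$. The triangulations obtained in this way are called *regular* [5].

**Corollary 2.4.** *Let $P\subset\mathbb R^m$ be finite. For operators on $\mathbb R^m\times\mathbb R$ with values in $P$, the following assertions are equivalent:*

(a) *quasi-monotonicity implies cyclical quasi-monotonicity;*

(b) *the weak axiom implies the strong axiom;*

(c) *no regular triangulation of $P$ has an induced subcomplex that is a circle.*

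**Remark 2.5.** On the whole space, more sets qualify than in Theorem 2.1. If $P$ is affinely independent, as for a consumer who buys at most one item, all cells have a common point, so there are no rings. If $P$ is a finite subset of the moment curve in $\mathbb R^6$, any three of its points span a face of $\operatorname{conv}P$. Any three cells then meet, and again there are no rings.

On the other hand, $\{0,1\}^3$ does not qualify. For its subset $\{0,e_1,e_2,e_3,(1,1,1)\}$, consider

$$\max\{0,\ z_1-1,\ z_2-1,\ z_3-1,\ z_1+z_2+z_3\}.$$

The cells of $e_1,e_2,e_3$ meet pairwise, at the permutations of $(1,1,-2)$. They have no common point, since $s-1\ge\max\{0,3s\}$ is impossible. Thus the weak axiom implies the strong one for two indivisible items and money, but not for three.

For every finite $P$, a slightly stronger two-point condition restores the conclusion, provided that the graph is closed. Following Karamardian [9], call $F$ *pseudomonotone* if, for all $p\in F(x)$ and $q\in F(y)$,

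$$\ell_p(y)\ge\ell_p(x)\ \Longrightarrow\ \ell_q(y)\ge\ell_q(x). \tag{2.1}$$

**Theorem 2.6.** *Let $Z\subset\mathbb R^m$ be convex and $P\subset\mathbb R^m$ finite. Let $F$ be a pseudomonotone operator on $X=Z\times\mathbb R$ with values in $P$, whose graph is closed in $X\times P$. Then there is a continuous quasi-convex function $u$ on $X$ such that, for $p\in F(x)$,*

$$\ell_p(y)\ge\ell_p(x)\Rightarrow u(y)\ge u(x),\qquad \ell_p(y)>\ell_p(x)\Rightarrow u(y)>u(x).$$

*In particular, $F$ is cyclically quasi-monotone.*

This contains the Saks–Yu theorem. If $g:Z\to P$ is monotone, the closure of its graph defines a pseudomonotone operator independent of $t$, and (1.2) applies.

**Proposition 2.7.** *A pseudomonotone operator with nonempty values and closed graph can have a strict cycle of length 3 in each of the following situations:*

(i) *its domain is $\mathbb R^2\times\mathbb R$, and its values lie in a compact countable set with one accumulation point;*

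(ii) *its domain is the half-space $\mathbb R^2\times(-\infty,0)$, its graph is closed relative to this domain, and its values are among the three vertices of a triangle.*

**Remark 2.8.** By (ii), the cylinder cannot be replaced by an arbitrary open convex set in Theorem 2.1 or in Theorem 2.6. By (i), finiteness is needed in Theorem 2.6. Closedness is needed there too, because the counterexamples of Theorem 2.3(i) satisfy the weak axiom and hence (2.1). The closures of their graphs are still quasi-monotone, so (2.1) cannot be weakened to quasi-monotonicity.

## 3. Proofs

We begin with two lemmas. In the first, $P$ is arbitrary.

**Lemma 3.1.** *Let $(x_i,p_i)$, with $x_i=(z_i,t_i)$, be a shortest strict (resp. weak) cycle of $F$, and suppose that its length is $k\ge3$. Then the $p_i$ are distinct. Moreover, there are a number $\eta>0$ (resp. $\eta=0$) and numbers $c_q$, $q\in P$, with $c_{p_i}=\ell_{p_i}(x_i)$, such that the functions*

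$$\alpha_q(z):=q\cdot z-c_q,\qquad \alpha_i:=\alpha_{p_i},\qquad \alpha:=\max_i\alpha_i$$

*have the following properties.*

(i) *For every $i$, we have $\alpha_{i-1}(z_i)\ge\alpha_i(z_i)+\eta$ and $\alpha_i(z_{i+1})\ge\alpha_{i-1}(z_{i+1})+\eta$. Also,*

$$\alpha_q\le\max\{\alpha_{i-1},\alpha_i\}-\eta\quad\text{on }[z_i,z_{i+1}],\qquad q\in P\setminus\{p_{i-1},p_i\}.$$

(ii) *If $z\in Z$ and the set $\{i:\alpha_i(z)\ge\alpha(z)-\eta\}$ is long, then*

$$\alpha_q(z)>\alpha(z)+\eta\quad\text{for every }q\in F(z,\,2\eta-\alpha(z)).$$

**Proof.** Put

$$a_i:=\ell_{p_i}-\ell_{p_i}(x_i),\qquad A:=\max_i a_i,\qquad \sigma_q:=\max_l\ell_q(x_l).$$

Then $a_i(z,t)=t+\alpha_i(z)$ and $a_i(x_i)=0$. A long set is not contained in $\{l-2,l-1\}$. Therefore:

$$\text{for every } l,\text{ a long set contains an index } l+r \text{ with } 0\le r\le k-3. \tag{3.1}$$

*The strict case.* We have $a_i(x_{i+1})>0$. By minimality, $a_i(x_j)\le0$ for $j\ne i+1$. Suppose that $p_i=p_j$ with $i\neq j$, where, say, $a_i\ge a_j$. Then $a_i(x_{j+1})>0$, which is impossible. So the $p_i$ are distinct.

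On the segment $[x_i,x_{i+1}]$ we have $a_j\le0$ for $j\notin\{i-1,i\}$. On the same segment $\max\{a_{i-1},a_i\}>0$, because $a_{i-1}(x_i)>0$ and $a_i>0$ on $(x_i,x_{i+1}]$. Let $5\eta>0$ be the minimum of $A$ over the union of the $k$ segments. For $q\notin\{p_1,\dots,p_k\}$, put $c_q:=\sigma_q-4\eta$. Then $\ell_q-c_q\le4\eta\le A-\eta$ on the segments. Moreover,

$$a_{i-1}(x_i)\ge5\eta,\qquad a_i(x_{i+1})\ge5\eta,\qquad a_i(x_i)=0,\qquad a_{i-1}(x_{i+1})\le0.$$

This proves (i).

Let $z$ be as in (ii), let $w:=(z,2\eta-\alpha(z))$, and take $q\in F(w)$. Then $A(w)=2\eta$, and $a_i(w)>0$ for all $i$ in a long set. Suppose that $\ell_q(x_l)>\ell_q(w)$ for some $l$. By (3.1) there is a strict cycle

$$(w,q),\ (x_l,p_l),\ \dots,\ (x_{l+r},p_{l+r}) \tag{3.2}$$

of length $r+2<k$, contrary to minimality. Hence $\ell_q(w)\ge\sigma_q$.

If $q$ were equal to some $p_l$, this would give $a_l(w)\ge a_l(x_{l+1})\ge5\eta>A(w)$. So $q$ is none of the $p_l$, and

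$$\alpha_q(z)-\alpha(z)=\ell_q(w)-c_q-A(w)\ge2\eta>\eta .$$

*The weak case.* We have $p_i\ne p_{i+1}$, since otherwise $x_{i+1}$ could be deleted from the cycle. It follows that $a_i(x_j)<0$ for $j\notin\{i,i+1\}$. Indeed, otherwise $x_j,x_{j+1},\dots,x_i$ would give a shorter weak cycle. If $p_i=p_j$ with $i\ne j$ and $a_i\ge a_j$, then $a_i(x_j)\ge0$. This forces $j=i+1$, which has been excluded. So the $p_i$ are distinct.

Put $\eta:=0$, and $c_q:=\sigma_q$ for $q\notin\{p_1,\dots,p_k\}$. On $[x_i,x_{i+1}]$ we have $a_i\ge0$, while $\ell_q-c_q\le0$ for all $q\notin\{p_{i-1},p_i\}$. Also $a_{i-1}(x_i)\ge0=a_i(x_i)$ and $a_{i-1}(x_{i+1})<0$. This proves (i).

Let $z,w,q$ be as before. Now $A(w)=0$, and $a_i(w)=0$ for all $i$ in a long set. Suppose that $\ell_q(x_l)\ge\ell_q(w)$ for some $l$. We may assume that $q\ne p_l$, because if $q=p_l$ the same inequality holds for $l+1$. Then (3.2) is a shorter weak cycle. Hence $\ell_q(w)>\sigma_q$. Since $A(w)=0$, the point $q$ is none of the $p_l$, and

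$$\alpha_q(z)-\alpha(z)=\ell_q(w)-\sigma_q>0.\qquad\square$$

We record a consequence. Let $\gamma$ be the closed polygon $z_1z_2\dots z_k$, and let $I(z):=\{i:\alpha_i(z)=\alpha(z)\}$. By (i),

$$\alpha_q\le\alpha\quad\text{on }\gamma,\qquad q\in P. \tag{3.3}$$

By (ii), it follows that $I(z)$ is short at every point of $\gamma$. By (i) again, each side $[z_i,z_{i+1}]$ contains a point $y_i$ such that $\alpha=\alpha_{i-1}$ on $[z_i,y_i]$ and $\alpha=\alpha_i$ on $[y_i,z_{i+1}]$. The points $y_i$ cut $\gamma$ into consecutive arcs $\gamma_1,\dots,\gamma_k$, with $\alpha=\alpha_i$ on $\gamma_i$.

The second lemma uses Borsuk's separation theorem [7, Chapter XVII]: if a compact subset of the plane has connected complement, then every continuous map from it to a circle is homotopic to a constant.

**Lemma 3.2.** *Let $\alpha_1,\dots,\alpha_k$, $k\ge3$, be affine functions on a plane, and define $\alpha$ and $I(z)$ as above. Let $\gamma$ be a closed curve made of consecutive arcs $\gamma_1,\dots,\gamma_k$. Suppose that $\alpha=\alpha_i$ on $\gamma_i$ and that $I$ is short at every point of $\gamma$. Then there is a point $z$ such that $I(z)$ is long and every ray from $z$ meets $\gamma$. In particular, $z\in\operatorname{conv}\gamma$.*

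**Proof.** Let $H$ be the union of $\gamma$ and the bounded components of its complement. This set is compact and has connected complement. It suffices to find $z\in H$ with $I(z)$ long, since such a point lies in a bounded component of the complement of $\gamma$.

Suppose that $I$ is short throughout $H$. Put $H_i:=\{z\in H:i\in I(z)\}$, and let $\rho_i$ be the distance to the nonempty compact set $H_i$. Define

$$\theta:=i+\frac{\rho_{i-1}-\rho_{i+1}}{2(\rho_{i-1}+\rho_{i+1})}\pmod k\qquad\text{on }H_i .$$

The denominator is positive on $H_i$, because $\{i-1,i,i+1\}$ is long. Only consecutive sets $H_i$ meet, and on $H_i\cap H_{i+1}$ both definitions give $i+\frac12$. So $\theta:H\to\mathbb R/k\mathbb Z$ is continuous.

Along $\gamma_i$, the real-valued expression above passes from $i-\frac12$ to $i+\frac12$. Hence $\theta$ has degree one on $\gamma$. This contradicts Borsuk's theorem. $\square$

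**Proof of Theorem 2.3.** *Cycles give rings.* Apply Lemma 3.1, and let $\|c'-c\|_\infty\le\eta/2$. For the perturbed functions, property (i) holds with $0$ in place of $\eta$. So the cells $Z_{p_{i-1}}(c')$ and $Z_{p_i}(c')$ meet on $[z_i,z_{i+1}]$.

Suppose that a point $z$ belongs to $Z_{p_i}(c')$ for all $i$ in a long set. For these $i$ we have $\alpha_i(z)\ge\alpha_q(z)-\eta$ for every $q\in P$, which contradicts (ii). Therefore $p_1,\dots,p_k$ form a ring for $c'$. In the weak case this gives a ring for $c$. In the strict case $\eta>0$, so the ring is stable.

*Rings give cycles.* Let $p_1,\dots,p_k$ be a ring for $c$. Put

$$Q:=P\setminus\{p_1,\dots,p_k\},\qquad a_q:=\ell_q-c_q,\qquad a_i:=a_{p_i}.$$

Fix a linear order on $P$. Write $x\preceq y$ if $\ell_p(y)\ge\ell_p(x)$, where $p$ is the value at $x$ of the single-valued operator being constructed.

We use the following observation. Suppose that, on some part of $X$, the operator selects the first maximizer of $a_q(x)$ over a fixed subset of $P$. Then that part contains no weak cycle. Indeed, along a closed $\preceq$-chain the maximum is nondecreasing, and hence constant. Each selected point is therefore also a maximizer at the next member of the chain. The selected points are then nonincreasing in the fixed order, so they are all equal.

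*Construction for* (i). Let the ring persist whenever $\|c'-c\|_\infty\le\varepsilon$, where $\varepsilon>0$. Put $M:=\max_i a_i$ and $N:=\max_{q\in Q}a_q$, with $N=-\infty$ if $Q$ is empty. Divide $X$ into four parts:

$$X_1=\{N<0,\ M\le0\},\qquad X_2=\{N<0,\ 0<M<\varepsilon\},$$

$$X_3=\{N<0,\ M\ge\varepsilon\},\qquad X_4=\{N\ge0\}.$$

On $X_4$, select the first maximizer of $a_q(x)$ over $Q$. On $X_1$ and $X_3$, select the first maximizer over $\{p_1,\dots,p_k\}$.

For $x=(z,t)\in X_2$, the nonempty set $J(x):=\{i:a_i(x)>0\}$ is short. To see this, increase $c_{p_i}$ by $a_i(x)<\varepsilon$ for each $i\in J(x)$; then $z$ lies in all the cells with these indices. Thus $J(x)$ equals $\{j\}$ or $\{j-1,j\}$ for a unique $j$, and we select $p_j$.

If $x\in X_s$ and $x\preceq y$, then $y\in X_{s'}$ with $s'\ge s$. So every weak cycle lies in a single part, and by the observation this part is $X_2$. Let $x,y\in X_2$ with $x\preceq y$, and let $p_j$ be the value at $x$. Then $j\in J(y)$, so the value at $y$ is $p_j$ or $p_{j+1}$. A weak cycle must therefore go all the way round the ring, and its length is at least $k$. In particular, the weak axiom holds.

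It remains to exhibit a strict cycle of length $k$. Put $\delta:=\varepsilon/3$. For each $j$, increase $c_{p_{j-1}}$ by $2\delta$, increase $c_{p_j}$ by $\delta$, and decrease all other $c_q$ by $\delta$. The perturbed cells of $p_{j-1}$ and $p_j$ still meet. Over a common point of these cells there is $x_j\in X$ such that

$$a_{j-1}(x_j)=2\delta,\qquad a_j(x_j)=\delta,\qquad a_q(x_j)\le-\delta\quad\text{for all other }q.$$

Then $x_j\in X_2$, the value at $x_j$ is $p_j$, and $a_j(x_{j+1})=2\delta>a_j(x_j)$. This is the required cycle.

*Construction for* (ii). At $x$, consider the maximizers of $a_q(x)$ over all of $P$. If none of them belongs to the ring, select the first. Otherwise, those that belong to the ring have index set $\{j\}$ or $\{j-1,j\}$, and we select $p_j$.

Along a closed $\preceq$-chain the maximum is constant, and each selected point is a maximizer at the next member. Hence a value $p_j$ is followed by $p_j$ or $p_{j+1}$. A closed chain with all values in $Q$ has constant value, as in the observation. So every weak cycle has length at least $k$.

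Finally, choose $x_j$ over a point of $Z_{p_{j-1}}(c)\cap Z_{p_j}(c)$ so that $\max_q a_q(x_j)=0$. The pairs $(x_j,p_j)$ form a weak cycle of length $k$. $\square$

**Proof of Theorem 2.1.** (a)⇒(b) and (a)⇒(c). If the assertion in question fails, some operator has a shortest strict, respectively weak, cycle of length at least 3. Apply Lemma 3.1.

After embedding $\mathbb R$ in $\mathbb R^2$ if $m=1$, choose a two-dimensional subspace $V$ containing $P-P$. Subtract $p_1\cdot z$ from all the functions $\alpha_q$. This changes none of the comparisons between them, and they now depend only on the orthogonal projection of $z$ onto $V$.

Apply Lemma 3.2 to the projection $\bar\gamma$ of $\gamma$. We obtain $v\in\operatorname{conv}\bar\gamma$ such that $I(v)$ is long and every ray in $V$ from $v$ meets $\bar\gamma$. Since $Z$ is convex, $v$ is the projection of a point of $Z$. Lemma 3.1(ii) therefore gives $q\in P$ with $\alpha_q(v)>\alpha(v)$.

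By (a), there is a nonzero $\nu\in V$ with $q\cdot\nu\ge p\cdot\nu$ for all $p\in P$. Consequently $\alpha_q>\alpha$ on the whole ray $v+\mathbb R_+\nu$. This ray meets $\bar\gamma$, contrary to (3.3).

(b)⇒(d) and (c)⇒(d) hold because every strict cycle is a weak cycle.

(d)⇒(a). Suppose that (a) fails. We first find points $p_0,p_1,\dots,p_k\in P$ and a two-dimensional subspace $V$ with the following property: the orthogonal projections $v_i$ of $p_i-p_0$ onto $V$, for $i=1,\dots,k$, are the consecutive vertices of a convex polygon with $0$ in its interior.

If $P$ spans a plane, take $p_0$ in the relative interior of $\operatorname{conv}P$, and take the vertices of a polygon, spanned by points of $P$, that has $p_0$ in its relative interior. Otherwise $P$ contains four affinely independent points $p_0,\dots,p_3$. In that case take for $V$ the orthogonal complement of $\sum_{i=1}^3(p_i-p_0)$ in the span of the vectors $p_i-p_0$.

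Let $P_0:=\{p_0,\dots,p_k\}$, and put $c_{p_0}=0$ and $c_{p_i}=1$ for $i\geq1$. We claim that $p_1,\dots,p_k$ form a stable ring over $V$.

For any $c'$, the cells of $p_i$ and $p_{i+1}$ meet. Indeed, take a point of $V$ at which their affine functions agree, and move it far in the direction of the outer normal of the side $[v_i,v_{i+1}]$.

Next put $h(z):=\max_i v_i\cdot z$. A nonzero linear form attains its maximum over the polygon at no more than two vertices, and these are consecutive. By compactness and homogeneity, there is $\kappa>0$ such that

$$\max_{i\in I}\,(h(z)-v_i\cdot z)\ge\kappa h(z)\qquad\text{for all }z\in V\text{ and all long }I.$$

Let $\|c'-c\|_\infty\le\varepsilon$. A common point $z$ of a long family of cells would satisfy $h(z)-v_i\cdot z\le2\varepsilon$ for $i\in I$, and also $h(z)\ge1-2\varepsilon$. For small $\varepsilon$ this is impossible, which proves the claim.

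Now let $Z$ be the open $\rho$-neighbourhood of $V$ in $\mathbb R^m$. For $z\in V$, the point $z+b$ lies in the cell of $p$ for $c'$ exactly when $z$ lies in the cell of $p$ for $(c'_q-q\cdot b)_q$. Hence, for small $\rho$, the ring is also stable over $Z$. Theorem 2.3(i) now gives an operator on $Z\times\mathbb R$ with values in $P_0$ that violates (d). $\square$

**Proof of Theorem 2.2.** Let $Z$ be the triangle $\{z\in\operatorname{int}\mathbb R^3_+:z^1+z^2+z^3=1\}$. Define

$$F(z,t):=\{-d(z/t)\}\quad\text{for }t>0,\qquad F(z,t):=\{0\}\quad\text{for }t\le0 .$$

Let $t>0$ and $p=-d(z/t)$. Then $\ell_p(z,t)=0$. Moreover, $\ell_p(z',t')\ge0$ holds exactly when $t'>0$ and $(z'/t')\cdot d(z/t)\le1$. So the weak cycles of $F$ lie in $\{t>0\}$ and correspond to those of $d$.

Suppose that $d$ satisfies the weak axiom but not the strong one. Apply Lemma 3.1 to a shortest weak cycle, and write $p_i=-d_i$. Here $\eta=0$ and $c_{p_i}=0$, so $\alpha(y)=-\min_i d_i\cdot y$. Lemma 3.2, applied in the plane of $Z$, gives $z\in Z$ such that $I(z)$ is long and every ray from $z$ in this plane meets $\gamma$.

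Put $t:=\min_i d_i\cdot z>0$ and $\bar d:=d(z/t)$, so that $\bar d\cdot z=t$. Lemma 3.1(ii), with $q=-\bar d$, gives $c_q<0$. Then (3.3) yields

$$\min_i d_i\cdot y<\bar d\cdot y\qquad\text{for all }y\in\gamma. \tag{3.4}$$

By the hypothesis on the values of $d$, there is $\nu\ne0$ with $\bar d\cdot\nu=0$ and $d_i\cdot\nu\ge0$ for all $i$. The vector $\nu$ is not parallel to $z$, because $\bar d\cdot z>0$. Hence the points $y=\lambda z+\beta\nu$ with $\beta\ge0$ and coordinate sum 1 form a ray from $z$. One of these points lies on $\gamma$. For that point $\lambda t=\bar d\cdot y>0$, so $\lambda>0$. It follows that

$$d_i\cdot y\ge\lambda\,d_i\cdot z\ge\lambda t=\bar d\cdot y\quad\text{for all }i,$$

which contradicts (3.4). $\square$

**Proof of Corollary 2.4.** A stable ring persists for a nearby generic $c$. For generic $c$, a ring is the same thing as an induced circle in the corresponding regular triangulation. By Theorem 2.3, it remains to show that over $\mathbb R^m$ every ring can be made stable.

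The set of vectors $c$ for which a given family of cells has a common point is a projection of a polyhedron, and so is closed. Hence the long families of a ring still have empty intersection after a small change of $c$.

Choose $y_i\in Z_{p_{i-1}}(c)\cap Z_{p_i}(c)$ for each $i$, and slightly increase $c_q$ for every $q$ outside the ring. Then $p_{i-1}$ and $p_i$ are the only maximizers at $y_i$. After any sufficiently small further perturbation, their two affine functions agree at a point near $y_i$, and there they still exceed all the others. The ring is now stable. $\square$

**Proof of Theorem 2.6.** Since $P$ is finite and the graph is closed, every $x\in X$ has a relatively open neighbourhood $U_x$ on which $F(y)\subset F(x)$. Put

$$\tau_x(z):=\min_{p\in F(x)}\bigl(\ell_p(x)-p\cdot z\bigr).$$

This is a concave function whose graph passes through $x$. Call a continuous function $\tau$ on a set $Y\subset Z$ a *leaf* if, near each $z\in Y$, it agrees on $Y$ with $\tau_{(z,\tau(z))}$.

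Two leaves over a connected set that agree at one point are equal, because their coincidence set is both open and closed. We show in three steps that a leaf over all of $Z$ passes through each point of $X$.

*Step 1. For $x=(z,t)$, the function $\tau_x$ is a leaf near $z$.* Let $y\in U_x$ lie on the graph of $\tau_x$. Then $\ell_p(y)\le\ell_p(x)$ for all $p\in F(x)$, with equality for some $p$. By (2.1) and the inclusion $F(y)\subset F(x)$,

$$\ell_q(y)=\ell_q(x)\qquad\text{for all }q\in F(y). \tag{3.5}$$

Hence $\tau_y\ge\tau_x$.

Now let $y'=(z',t')\in U_x\cap U_y$ also lie on the graph of $\tau_x$, and take $q\in F(y')\subset F(y)$. Applying (3.5) to $y'$ and to $y$, we get $\ell_q(y')=\ell_q(x)=\ell_q(y)$. Therefore $\tau_y(z')\le t'=\tau_x(z')$. So $\tau_y$ and $\tau_x$ agree near the projection of $y$, as required.

*Step 2. Through $(z_0,t_0)$ there passes a leaf over any segment $[z_0,z_1]\subset Z$.* By Step 1 and uniqueness, it suffices to extend a leaf $\tau$ from a half-open segment $[z_0,z^*)$ to its endpoint $z^*\in Z$.

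The function $\tau$ is locally concave, and hence concave. Its slopes along the segment belong to a finite set. So it is affine on a final subsegment, and its graph tends to a point $x^*$ over $z^*$.

Let $y\in U_{x^*}$ be a point of the graph over the interior of this subsegment, and let $q\in F(y)$. The affine function $\ell_q(y)-q\cdot z$ majorizes $\tau$ locally and touches it at $y$. It therefore coincides with $\tau$ on the subsegment, and $\ell_q(x^*)=\ell_q(y)$.

By (2.1), we have $\ell_p(x^*)\ge\ell_p(y)$ for all $p\in F(x^*)$. Equality holds for $p=q$, which belongs to $F(x^*)$. Thus $y$ lies on the graph of $\tau_{x^*}$. Consequently $\tau=\tau_{x^*}$ near the endpoint, and Step 1 provides the extension.

*Step 3. A leaf $\tau$ over a segment $Y$ extends to a neighbourhood of $Y$ in $Z$.* For $z\in Y$, choose $r_z>0$ so that $\tau^z:=\tau_{(z,\tau(z))}$ is a leaf over $Z\cap B(z,3r_z)$, where $B$ denotes an open ball. By uniqueness, $\tau^z=\tau$ on $Y\cap B(z,3r_z)$.

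Suppose that $B(z,r_z)$ meets $B(z',r_{z'})$, with $r_{z'}\le r_z$. Then $B(z',r_{z'})\subset B(z,3r_z)$. The leaves $\tau^z$ and $\tau^{z'}$ agree at $z'$, and hence on $Z\cap B(z',r_{z'})$. So the restrictions of the $\tau^z$ to the sets $Z\cap B(z,r_z)$ fit together into one leaf.

Given $(z_0,t_0)$, define $\tau(z)$ as the value at $z$ of the leaf through $(z_0,t_0)$ over $[z_0,z]$. The neighbourhood of $[z_0,z]$ given by Step 3 contains $[z_0,z']$ for all $z'\in Z$ near $z$. By uniqueness, $\tau$ agrees near $z$ with the extension from Step 3. So $\tau$ is a leaf over $Z$.

The leaves over $Z$ are concave. Their graphs partition $X$, and any two distinct leaves are strictly ordered. Fix $z_0\in Z$, and let $u(x)$ be the value at $z_0$ of the leaf through $x$. The sets $\{u\le s\}$ and $\{u\ge s\}$ are the hypograph and the epigraph of a leaf. Hence $u$ is quasi-convex and continuous.

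Finally, let $p\in F(x)$. The affine function $\ell_p(x)-p\cdot z$ supports the leaf through $x$ from above locally, and so globally by concavity. This gives both implications in the theorem. $\square$

**Proof of Proposition 2.7.** Let $q_1,q_2,q_3$ span $\mathbb R^2$ and have sum zero. Let $\chi$ be a convex, piecewise affine, increasing bijection of $(-\infty,0)$ onto itself.

For (ii), take $\chi(t)=t$. For (i), give $\chi$ slope $1$ on $(-\infty,-\frac12]$ and slope $n$ on $[-2^{1-n},-2^{-n}]$ for $n\ge2$, with $\chi(0-)=0$.

For $x=(z,t)$ with $t<0$, put

$$s_i(x):=q_i\cdot z+\chi(t),\qquad h(s):=\max\{s,2s\}.$$

With indices taken modulo 3, call $i$ a *winner* at $x$ if

$$s_i(x)\ge h(s_{i+1}(x))\quad\text{and}\quad h(s_i(x))\ge s_{i-1}(x).$$

A winner always exists. Since $s_1+s_2+s_3=3\chi(t)<0$, at most two of the $s_i$ are positive. If at most one is positive, an index of the largest wins. If $s_i$ and $s_{i+1}$ are positive, then $i$ wins when $s_i\ge2s_{i+1}$, and $i+1$ wins otherwise.

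Let $i$ be a winner at $x$ and $j$ a winner at $y$. Then

$$s_i(y)\ge s_i(x)\ \Longrightarrow\ s_j(y)\ge s_j(x). \tag{3.6}$$

This is trivial for $j=i$. For $j=i+1$ and $j=i-1$ it follows, respectively, from

$$h(s_j(y))\ge s_i(y)\ge s_i(x)\ge h(s_j(x)),\qquad s_j(y)\ge h(s_i(y))\ge h(s_i(x))\ge s_j(x).$$

For $t<0$, define

$$F(x):=\{q_i/n:\ i\text{ is a winner at }x,\ n\text{ is a one-sided derivative of }\chi\text{ at }t\}.$$

In case (i), also put $F(x):=\{0\}$ for $t\ge0$. The graph is closed over $\{t<0\}$. In case (i) it is closed everywhere, because $n\to\infty$ as $t\uparrow0$. The values lie in $\{q_1,q_2,q_3\}$ in case (ii), and in $\{0\}\cup\{q_i/n:\ i=1,2,3,\ n\ge1\}$ in case (i).

We verify (2.1). Let $x$ and $y$ both have negative last coordinate, and let $p=q_i/n\in F(x)$ and $q=q_j/n'\in F(y)$. The convexity of $\chi$ gives

$$s_i(y)-s_i(x)\ge n\,(\ell_p(y)-\ell_p(x)),\qquad n'(\ell_q(y)-\ell_q(x))\ge s_j(y)-s_j(x).$$

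Together with (3.6), these inequalities give (2.1). If $x$ has nonnegative last coordinate, the premise of (2.1) forces $p=q=0$, and there is nothing to prove. If only $y$ has nonnegative last coordinate, then $q=0$ and the conclusion of (2.1) holds.

Finally, choose $t$ with $3\chi(t)=-1$. At this height there are points $x_1,x_2,x_3$ with

$$s_{i-1}(x_i)=3,\qquad s_i(x_i)=2,\qquad s_{i+1}(x_i)=-6 .$$

The index $i$ is a winner at $x_i$. Let $n$ be a one-sided derivative of $\chi$ at $t$, and put $p_i:=q_i/n\in F(x_i)$. Then $\ell_{p_i}(x_{i+1})-\ell_{p_i}(x_i)=1/n>0$ for each $i$. This is a strict cycle of length 3. $\square$
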